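\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ks}{\kappa_\star}
\newcommand{\kc}{\kappa_c}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\mathsf{O}}
\newcommand{\tP}{\mathsf{P}}
\newcommand{\tM}{\mathsf{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp Thresholds and Rapid Mixing in the Hardcore Model\\ with Bounded Maximum Average Degree}
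\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We establish a computational phase transition for the hardcore model on graphs of maximum average degree at most $2k$, with no bound on the maximum degree. The transition is asymptotically sharp as $k\to\infty$. There is an absolute constant $\kc$ with the following property. For fixed $\kappa<\kc$, the Glauber dynamics has relaxation time $O(n)$ on every such graph at fugacity $\lambda\le\kappa/k$. For fixed $\kappa>\kc$ and large $k$, the partition function has no FPRAS at any $\lambda\ge\kappa/k$ unless $\mathrm{NP}=\mathrm{RP}$.

For graphs in which any two vertices have $o(k)$ common neighbors, such as graphs of girth at least five, we determine the critical constant exactly. It is
\[
\ks=\frac{e^{\sqrt2}}{2+2\sqrt2}=0.8518\ldots,
\]
which is smaller than the constant $e/2$ given by tree uniqueness for maximum degree $2k$. We do not determine $\kc$, but we prove that $1/4\le\kc<\ks$. Thus short cycles strictly lower the threshold, and locally tree-like graphs are not the worst case.
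\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The hardcore model is the basic example of a counting problem whose complexity changes at a physical phase transition. For a graph $G$ and a fugacity $\lambda>0$, its Gibbs distribution and partition function are
\[
\mu(I):=\frac{\lambda^{|I|}}{Z(G)},\qquad Z(G):=\sum_{I}\lambda^{|I|},
\]
where $I$ ranges over the independent sets of $G$. On graphs of maximum degree $\Delta$, the transition occurs at the tree uniqueness threshold $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta\sim e/\Delta$. Below it, $Z(G)$ can be approximated efficiently \cite{Wei06} and the Glauber dynamics mixes rapidly \cite{ALO20,CLV21,CFYZ21}. Above it, there is no fully polynomial-time randomized approximation scheme (FPRAS) unless $\mathrm{NP}=\mathrm{RP}$ \cite{Sly10,SS14,GSV16}.

These results say little about a sparse graph that has some vertices of very large degree. Liu and Lu \cite{LL15} discovered that such vertices can be harmless: at $\lambda=1$, a degree bound of five on one side of a bipartite graph suffices. Chen, Liu and Yin \cite{CLY23} found the exact form of this phenomenon. If the degrees on one side are at most $\Delta$, then the threshold for uniqueness is again $\lambda_c(\Delta)$, and the Glauber dynamics mixes rapidly below it, whatever the degrees on the other side.

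A one-sided degree bound makes sense in any graph, since one can choose a side of each edge separately. Call a graph \emph{$k$-orientable} if its edges can be oriented so that every vertex has out-degree at most $k$. The in-degrees are unrestricted. By a theorem of Hakimi \cite{Hak65}, this holds exactly when every subgraph has average degree at most $2k$, that is, when the \emph{maximum average degree} is at most $2k$. The class contains the bipartite graphs with degree at most $k$ on one side, and all graphs of degeneracy or arboricity at most $k$. This leads to the following question: does the hardcore model have a sharp computational threshold in terms of maximum average degree, and where is it?

Tree uniqueness cannot supply the answer. Every tree is $1$-orientable, and for every $\lambda>0$ some regular tree has several Gibbs measures. In this work, we answer the question asymptotically in $k$, with an explicit constant for locally sparse graphs and an implicit one for all graphs.

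\paragraph{A sharp transition on all sparse graphs:}
There is a constant $\kc$ such that $k$-orientable graphs are tractable below $(1-o(1))\kc/k$ and intractable above $(1+o(1))\kc/k$. The algorithm is the standard Glauber dynamics. We define $\kc$ as the point at which spectral independence ceases to be uniformly bounded. The main content is then a converse to the usual local-to-global theorems: in this class of graphs, a failure of spectral independence can be turned into NP-hardness at a slightly larger value of $k\lambda$.

\paragraph{The exact constant for locally sparse graphs:}
When any two vertices have $o(k)$ common neighbors, the critical constant is $\ks=e^{\sqrt2}/(2+2\sqrt2)$. In terms of the maximum average degree $d=2k$, the threshold is $(1.7037\ldots+o(1))/d$, whereas it is $(e+o(1))/d$ for maximum degree $d$. The extremal graphs are far from regular. They consist of layers, each $(1+\sqrt2)^2$ times as large as the previous one.

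\paragraph{Short cycles lower the threshold:}
Under a maximum degree bound, Weitz's self-avoiding walk tree \cite{Wei06} shows that trees are the worst case. We prove that $\kc<\ks$. Hence there is a range of $k\lambda$ in which, for large $k$, all $k$-orientable graphs of girth five are tractable, while $k$-orientable graphs with dense clusters of $4$-cycles are not.

\section{Main results and technical overview}

In one step, the \emph{Glauber dynamics} picks a uniformly random vertex and resamples its state from $\mu$ conditioned on all other vertices. We say that fugacity $\lambda$ is \emph{hard} on a class of graphs if there is $\xi>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates $Z(G)$ within a factor $e^{\xi n}$ on the $n$-vertex graphs of the class. In particular, there is then no FPRAS. In computational statements $\lambda$ is rational.

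Our first result applies to all $k$-orientable graphs.

\begin{theorem}\label{thm:all}
There is an absolute constant $\kc>0$ such that the following hold.
\begin{enumerate}
\item For every $\kappa<\kc$ there is $c(\kappa)>0$ such that, for all $k\ge1$ and $\lambda\le\kappa/k$, the Glauber dynamics on every $n$-vertex $k$-orientable graph has spectral gap at least $c(\kappa)/n$.
\item For every $\kappa>\kc$ there is $k_0$ such that, for all $k\ge k_0$, every $\lambda\ge\kappa/k$ is hard on $k$-orientable graphs.
\end{enumerate}
\end{theorem}

The next result gives the exact constant for locally sparse graphs. Throughout the paper,
\begin{equation}\label{eq:constants}
\rho:=\sqrt2-1,\qquad \ks:=\frac{\rho\, e^{\sqrt2}}{2}=\frac{e^{\sqrt2}}{2+2\sqrt2}.
\end{equation}
The \emph{codegree} of a graph is the largest number of common neighbors of two distinct vertices.

\begin{theorem}\label{thm:sparse}
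There is an absolute constant $c_0>0$ such that the following hold.
\begin{enumerate}
\item Let $\delta\in(0,1)$ and $\lambda\le(1-\delta)\ks/k$. On every $n$-vertex $k$-orientable graph of codegree at most $c_0\delta^2k-2$, the Glauber dynamics has spectral gap at least $\delta/(6n)$.
\item For every $\kappa>\ks$ there is $k_0$ such that, for all $k\ge k_0$ and every fixed $g$, every $\lambda\ge\kappa/k$ is hard on $k$-orientable graphs of girth at least $g$.
\end{enumerate}
\end{theorem}

Graphs of girth at least five have codegree at most one, so the two parts match. Our last result compares the two constants, and uses no complexity assumption.

\begin{theorem}\label{thm:strict}
$1/4\le\kc<\ks$.
\end{theorem}

\begin{remark}
In part 1 of Theorems~\ref{thm:all} and~\ref{thm:sparse}, the gap bound implies mixing to total variation distance $\eps$ in $O(n^2\log(1+1/\lambda)+n\log(1/\eps))$ steps, and an FPRAS (Section~\ref{sec:prelim}). The hidden constant depends only on $\kappa$, respectively $\delta$. Neither theorem locates the threshold for a fixed small $k$. Nor do they subsume \cite{CLY23}, which reaches a larger fugacity on its smaller class of graphs.
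\end{remark}

\subsection{The origin of the constant $\ks$}

We begin with an informal calculation, which Sections~\ref{sec:hard} and~\ref{sec:templates} make rigorous. Consider a long sequence of layers, each $D$ times as large as the previous one. Join every vertex to $k$ random vertices of the previous layer, and let $\lambda=\kappa/k$. If each vertex is occupied with probability $q/k$, the mean-field equation is $q=\kappa e^{-q(1+D)}$. The layered adjacency operator has norm about $2k\sqrt D$, so this solution is unstable when $2q\sqrt D>1$. The smallest $\kappa$ at which this can happen is
\[
\min_{D>0}\ \frac{1}{2\sqrt D}\exp\Big(\frac{1+D}{2\sqrt D}\Big)=\ks,\qquad\text{attained at } D=\rho^{-2},\ q=\rho/2 .
\]
The choice $D=1$ gives the uniqueness constant $e/2$. As in \cite{CLY23}, the unrestricted degree is a real parameter over which one optimizes. Here, however, the relevant growth rate is an $\ell^2$ norm, and we bound it without using decay of correlations.

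\subsection{Spectral gaps under a one-sided condition}

It is convenient to allow a different fugacity $\lambda_v>0$ at each vertex. In an oriented graph, the out-neighbors $P(u)$ of $u$ are its \emph{parents}, and the in-neighbors $C(u)$ are its \emph{children}. Write $\lambda(S):=\sum_{v\in S}\lambda_v$, and let $N[u]$ be the closed neighborhood of $u$. Let $\gamma$ be the spectral gap of the continuous-time chain in which occupied vertices die at rate $1$ and each unblocked vertex $v$ is born at rate $\lambda_v$.

We first prove a gap at small fugacity. It serves as the base case for Theorem~\ref{thm:all}.

\begin{proposition}\label{prop:base}
If $\sum_{v\in P(u)}\frac{\lambda_v}{1+\lambda_v}\le\kappa<\frac14$ for all $u$, then $\gamma\ge1-2\sqrt\kappa$.
\end{proposition}

The constant $\kc$ is defined through a form of spectral independence \cite{ALO20}. Let $\sigma_v:=\one[v\in I]$ and $p_v:=\E\sigma_v$.

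\begin{definition}\label{def:kc}
Let $\cC(\kappa)$ be the class of hardcore models on finite oriented graphs that satisfy $\sum_{v\in P(u)}\log(1+\lambda_v)\le\kappa$ for all $u$. Let $\eta(\kappa)\in[0,\infty]$ be the least $\eta$ such that every model in $\cC(\kappa)$ satisfies
\begin{equation}\label{eq:SI}
\Var\Big(\sum_v x_v\sigma_v\Big)\le\eta\sum_v p_vx_v^2\qquad\text{for all real vectors }x.
\end{equation}
Define $\kc:=\sup\{\kappa:\eta(\kappa)<\infty\}$.
\end{definition}

\begin{proposition}\label{prop:boost}
If $\kappa\le1$ and $\eta(\kappa)<\infty$, then $\gamma\ge\frac12\cdot32^{-\eta(\kappa)}$ for every model in $\cC(\kappa)$.
\end{proposition}

The main analytic result is the following.

\begin{proposition}\label{prop:sharp}
There is an absolute constant $K$ with the following property. Let $\theta\in(0,1]$ and $\eps\in(0,\frac12]$. Suppose that, for all vertices $u$ and all $w\ne u$,
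\[
\lambda(P(u))\le\theta\ks,\qquad \lambda_u\le\eps,\qquad \lambda(N[u]\cap N[w])\le\eps .
\]
Then $\gamma\ge1-\theta^{\rho}-K\sqrt\eps$.
\end{proposition}

Propositions~\ref{prop:base} and~\ref{prop:sharp} start from a Bochner identity. Discarding its nonnegative second-derivative term gives a condition on the least adjacency eigenvalue \cite{GJM26}, which large degrees destroy. We keep this term and use it in two ways. It allows us to replace a gradient by its average over the configurations around a parent. It also allows us to replace the number of unblocked parents of a vertex by its local expectation. What remains is an inequality in one real variable, which is tight exactly at the layered example above.

\subsection{Instability and hardness}

All our hard instances come from one construction. A \emph{template} (Definition~\ref{def:template}) describes many copies of a fixed finite graph, whose arcs we call \emph{rigid}, joined by sparse random edges. Its \emph{load} plays the role of $k\lambda$. A template is \emph{unstable} if, roughly, its mean-field free energy has a stationary point that is not a local maximum.

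\begin{proposition}\label{prop:hard}
Suppose that there is an unstable template of load less than $\kappa$. Then $\kc\le\kappa$, and there is $k_0$ such that, for all $k\ge k_0$, every $\lambda\ge\kappa/k$ is hard on $k$-orientable graphs. If the template has no rigid arcs, the graphs may also be required to have girth at least any fixed $g$.
\end{proposition}

\begin{proposition}\label{prop:templates}
An unstable template of load less than $\kappa$ exists
\begin{enumerate}
\item[(a)] for every $\kappa>\ks$, with no rigid arcs;
\item[(b)] for some $\kappa<\ks$;
\item[(c)] for every $\kappa>\kc$.
\end{enumerate}
\end{proposition}

The main theorems follow from these five propositions.

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
The Poincar\'e inequality applied to $\sum_vx_v\sigma_v$ gives \eqref{eq:SI} with $\eta=1/\gamma$; see \eqref{eq:dirichlet}. Since $\frac{\lambda}{1+\lambda}\le\log(1+\lambda)$, Proposition~\ref{prop:base} shows that $\eta(\kappa)<\infty$ for $\kappa<\frac14$. Propositions~\ref{prop:templates}(b) and~\ref{prop:hard} give $\kc<\ks$.
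\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
In part 1, the model belongs to $\cC(\kappa)$, and $\kappa<\kc<1$. As $\eta(\cdot)$ is nondecreasing, $\eta(\kappa)<\infty$. Proposition~\ref{prop:boost} bounds $\gamma$, and the Glauber dynamics has gap at least $\gamma/(2n)$ (Section~\ref{sec:prelim}). Part 2 follows from Propositions~\ref{prop:templates}(c) and~\ref{prop:hard}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
For part 1, apply Proposition~\ref{prop:sharp} with $\theta=1-\delta$ and $\eps=c_0\delta^2$. Its hypotheses hold because $|N[u]\cap N[w]|\le c_0\delta^2k$ and $\lambda\le1/k$. By concavity $\theta^\rho\le1-\rho\delta$, so $\gamma\ge\delta/3$ if $c_0$ is small enough. Part 2 follows from Propositions~\ref{prop:templates}(a) and~\ref{prop:hard}.
\end{proof}

\section{Related works and discussions}

\paragraph{The hardcore model beyond bounded degree}
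The closest earlier works are the one-sided results \cite{LL15,CLY23} and the recent FPRAS of Guo and Zhang \cite{GZ26} for planar graphs at $\lambda<1/1443$. The latter uses a star coloring with boundedly many colors, which $2$-orientable graphs need not have. Other sufficient conditions for efficient counting or sampling use the spectral radius \cite{Hay06}, the least eigenvalue \cite{CCC25}, or the connective constant \cite{SSSY17}. None of these is bounded in terms of maximum average degree. Large degrees have also been handled on trees \cite{CYYZ25} and on sparse random graphs \cite{Sch26}. We are not aware of a published sharp threshold for maximum average degree.

\paragraph{Bochner identities, local uniformity and field dynamics}
The Bochner method for birth-and-death chains is due to Boudou, Caputo, Dai Pra and Posta \cite{BCDP06} and to Kondratiev, Kuna and Ohlerich \cite{KKO13}. G\"obel et al.\ \cite{GJM26} recently applied it to the hardcore model. Lemma~\ref{lem:bochner} is the version of this identity for general vector fields, a discrete analogue of the Skorokhod isometry. Replacing the number of unblocked neighbors by its local expectation is the idea of local uniformity \cite{HV06,EHSVY19}, which we use in an $L^2$ form. The proof of Proposition~\ref{prop:boost} is the known variance conservation argument for field dynamics \cite{CFYZ21,CE22,CCC25}, included for completeness.

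\paragraph{Hardness from phase coexistence}
Encoding an optimization problem in the phases of random gadgets goes back to \cite{DFJ02,Sly10,SS14}. Our gadgets have no symmetry between their phases, so we obtain coexistence from a topological argument. We compute their free energy by an edge-by-edge interpolation in the spirit of \cite{BGT13}.

\paragraph{Open problems}
We do not know the value of $\kc$, and the margin by which our construction improves on $\ks$ is small. It would also be interesting to find the threshold for each fixed $k$, and to prove nearly linear mixing time up to the thresholds.

\section{Organization of the paper}
Section~\ref{sec:prelim} fixes notation and proves the Bochner identity. Section~\ref{sec:general} proves Propositions~\ref{prop:base} and~\ref{prop:boost}, and Section~\ref{sec:sharp} proves Proposition~\ref{prop:sharp}. The reduction behind Proposition~\ref{prop:hard} is in Section~\ref{sec:hard}. The templates of Proposition~\ref{prop:templates} are constructed in Section~\ref{sec:templates}.

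\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Markov chains}

Graphs are finite and simple, $N(v)$ is the open neighborhood, and logarithms are natural. We write $I+v$ and $I-v$ for adding and removing a vertex. A vertex $v$ is \emph{free} in $I$ if $N[v]\cap I=\varnothing$. Let $\one_v$ be the indicator of this event, and let $r_v:=\lambda_v\one_v$. For every function $F$,
\begin{equation}\label{eq:gnz}
\E[\sigma_vF(I)]=\E[r_vF(I+v)].
\end{equation}
In particular $p_v=\E r_v\le\lambda_v$. When $v$ is free, put $\nabla_vF(I):=F(I+v)-F(I)$.

A \emph{form} $g=(g_u)$ assigns to each vertex $u$ a real function $g_u$ on the independent sets in which $u$ is free. Terms containing a factor $r_u$ are read as zero elsewhere. The \emph{divergence} of $g$ is
\[
\dv g(I):=\sum_ur_u(I)g_u(I)-\sum_{u\in I}g_u(I-u).
\]
By \eqref{eq:gnz}, $\E[F\dv g]=-\sum_u\E[r_ug_u\nabla_uF]$. The birth-and-death chain has generator $\cL f=\dv\nabla f$ and Dirichlet form
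\begin{equation}\label{eq:dirichlet}
\cE(f)=\sum_u\E[r_u(\nabla_uf)^2]=\E\sum_{u\in I}\big(f(I)-f(I-u)\big)^2 .
\end{equation}
The chain is reversible and irreducible, so its spectral gap satisfies
\[
\gamma=\inf_f\frac{\cE(f)}{\Var f}=\inf_f\frac{\E(\cL f)^2}{\cE(f)},
\]
with both infima over nonconstant $f$.

For a uniform fugacity $\lambda\le1$, the Glauber dynamics has Dirichlet form $\cE(f)/((1+\lambda)n)$, hence gap at least $\gamma/(2n)$. Its spectrum is nonnegative, so it mixes to distance $\eps$ within $O(\frac{n}{\gamma}\log\frac1{\eps\mu_{\min}})$ steps \cite[Theorem 12.4]{LP17}, where $\mu_{\min}\ge(\lambda/(1+\lambda))^n$. Our graph classes are closed under deleting vertices, so sampling yields an FPRAS by self-reduction \cite{JVV86}.

\subsection{A Bochner identity for forms}

For a form $g$, and for $w\notin N[u]$ in the case of $H_{uw}$, define
\begin{gather*}
A_u(g):=\E[r_ug_u^2],\qquad H_{uw}(g):=\E[r_ur_w(\nabla_wg_u)^2],\\
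Q_u(g):=(1+\lambda_u)A_u(g)+\sum_{w\notin N[u]}H_{uw}(g),\qquad B_u(g):=\sum_{w\in N(u)}\E[r_ur_wg_ug_w].
\end{gather*}
Let $A,H,Q,B$ denote the corresponding sums over all indices.

\begin{lemma}\label{lem:bochner}
Every form satisfies $\E(\dv g)^2\le Q(g)+B(g)$, with equality if $g=\nabla f$. Consequently, if $Q(g)+B(g)\ge c\,Q(g)$ for all $g$ and some $c>0$, then $\gamma\ge c$.
\end{lemma}

\begin{proof}
If $u$ is free in $I$, then adding $u$ blocks exactly the free vertices of $N[u]$. Hence
\[
\nabla_u\dv g(I)=-g_u-\sum_{w\in N[u]}r_wg_w+\sum_{w\notin N[u]}r_w\nabla_ug_w-\sum_{w\in I}\nabla_ug_w(I-w).
\]
Substitute this into $\E(\dv g)^2=-\sum_u\E[r_ug_u\nabla_u\dv g]$. By \eqref{eq:gnz},
\[
\E\Big[r_ug_u\sum_{w\in I}\nabla_ug_w(I-w)\Big]=\sum_{w\notin N[u]}\E\big[r_ur_w\,g_u(I+w)\,\nabla_ug_w(I)\big].
\]
We obtain
\[
\E(\dv g)^2=\sum_u(1+\lambda_u)A_u(g)+B(g)+\sum_u\sum_{w\notin N[u]}\E[r_ur_w\,\nabla_wg_u\,\nabla_ug_w].
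\]
The last sum is at most $H(g)$ by Cauchy--Schwarz. It equals $H(g)$ if $g=\nabla f$, since then $\nabla_wg_u=\nabla_ug_w$. The final assertion follows from $Q(\nabla f)\ge\cE(f)$.
\end{proof}

\section{Rapid mixing on general oriented graphs}\label{sec:general}

In this section, we prove Propositions~\ref{prop:base} and~\ref{prop:boost}.

\begin{proof}[Proof of Proposition~\ref{prop:base}]
For a nonnegative form $g$ and a vertex $v$, let $g^{(v)}$ agree with $g$ on the children of $v$ and vanish on all other vertices. When $v$ is free, none of its children is occupied, so $\dv g^{(v)}=\sum_{u\in C(v)}r_ug_u$. By Lemma~\ref{lem:bochner} and nonnegativity,
\begin{equation}\label{eq:trace}
\E\Big[\one_v\Big(\sum_{u\in C(v)}r_ug_u\Big)^2\Big]\le\E(\dv g^{(v)})^2\le\sum_{u\in C(v)}\big(Q_u(g)+B_u(g)\big).
\end{equation}

Now split an arbitrary form into its positive and negative parts, $g=g^+-g^-$. Then $Q(g^+)+Q(g^-)\le Q(g)$ and $B(g)=B(g^+)+B(g^-)-X$, where
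\[
X=\sum_{\pm}\sum_v2\,\E\Big[r_vg_v^{\pm}\sum_{u\in C(v)}r_ug_u^{\mp}\Big].
\]
By the AM--GM inequality and \eqref{eq:trace}, the term for $v$ is at most
\[
\sqrt\kappa\,(1+\lambda_v)A_v(g^\pm)+\frac{\lambda_v}{\sqrt\kappa\,(1+\lambda_v)}\sum_{u\in C(v)}\big(Q_u(g^\mp)+B_u(g^\mp)\big).
\]
Summing and using the hypothesis gives $X\le2\sqrt\kappa\,Q(g)+\sqrt\kappa\,(B(g^+)+B(g^-))$. Since $B(g^\pm)\ge0$, we get $Q(g)+B(g)\ge(1-2\sqrt\kappa)Q(g)$, and Lemma~\ref{lem:bochner} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boost}]
Write $\eta=\eta(\kappa)$. Draw $I\sim\mu$, and reveal each vertex of $I$ after an independent exponential time of rate $1$. Let $S_t$ be the set revealed by time $t$. Given the history up to time $t$, the set $I\setminus S_t$ follows the hardcore model on $G-N[S_t]$ with fugacities $e^{-t}\lambda_v$. This model belongs to $\cC(\kappa)$. A subscript $t$ will refer to it.

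The martingale $\E[f(I)\mid S_t]$ is smooth between jumps. A vertex $v$ is revealed at rate $p_{t,v}$, and the martingale then jumps by $x_v:=\Cov_t(f,\sigma_v)/p_{t,v}$. Hence
\[
\frac{d}{dt}\E\Var_tf=-\E\sum_vp_{t,v}x_v^2 .
\]
By Cauchy--Schwarz and \eqref{eq:SI},
\[
\sum_vp_{t,v}x_v^2=\Cov_t\Big(f,\sum_vx_v\sigma_v\Big)\le\Big(\eta\Var_tf\cdot\sum_vp_{t,v}x_v^2\Big)^{1/2},
\]
so this sum is at most $\eta\Var_tf$. It follows that $\Var f\le e^{\eta t}\,\E\Var_tf$.

Take $e^t=32$. Since $\lambda(P(u))\le e^\kappa-1<2$, the model at time $t$ satisfies Proposition~\ref{prop:base} with $1/16$ in place of $\kappa$. Thus $\Var_tf\le2\,\cE_t(f)$. The second expression in \eqref{eq:dirichlet} shows that $\E\,\cE_t(f)\le\cE(f)$, which completes the proof.
\end{proof}

\section{Rapid mixing up to $\ks$}\label{sec:sharp}

In this section, we prove Proposition~\ref{prop:sharp}. We assume its hypotheses throughout, and all constants in $O(\cdot)$ are absolute. By Lemma~\ref{lem:bochner}, it suffices to show that every form satisfies
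\begin{equation}\label{eq:goal}
|B(g)|\le\big(\theta^\rho+O(\sqrt\eps)\big)\,Q(g).
\end{equation}
We fix $g$ and omit it from $A_u,H_{uw},Q,B$.

For a vertex $v$ and an independent set $I$, define
\[
\tau:=I\setminus N[v],\qquad F_v:=\{u\in N(v):N(u)\cap\tau=\varnothing\},\qquad s_v:=\log Z(G[F_v]).
\]
Given $\tau$ and $v\notin I$, the set $I\cap N(v)$ follows the hardcore model on $G[F_v]$, and $v$ is free with probability $e^{-s_v}$. We call this the \emph{local model} at $v$. Each closed neighborhood in $G[F_v]$ has total fugacity at most $\eps$. Let
\[
\chi_u:=\sum_{w\in C(u)}r_w,\qquad \pi_u:=\sum_{v\in P(u)}r_v,\qquad \bar\pi_u:=\sum_{v\in P(u)}\lambda_ve^{-s_v}.
\]
If $u$ is free, then $F_u$ is the set of its free neighbors, so $\lambda(F_u)=\chi_u+\pi_u$.

The proof has three steps. We write $\Theta_u:=e^{\rho^2-2\rho\pi_u}$.

\begin{lemma}[averaging over children]\label{lem:avg}
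For each $v$, let $\omega_v$ be a positive function of $I\setminus N[v]$. Then
\[
|B|\le\sum_u\E[r_ug_u^2\Lambda_u]+O(\sqrt\eps)\,Q,\qquad\text{where}\quad \Lambda_u:=\frac{\chi_u}{\omega_u}+\frac1{1-\eps}\sum_{v\in P(u)}\lambda_ve^{-s_v}\omega_v .
\]
\end{lemma}

\begin{lemma}[choice of weights]\label{lem:weights}
Let $\omega_v:=\rho^{-1}\theta^{-\rho}e^{2\rho(s_v-\sqrt2)}$. Whenever $u$ is free,
\[
\Lambda_u\le\theta^\rho\big(1+\rho\,\Theta_u(\bar\pi_u-\pi_u)\big)+O(\eps).
\]
\end{lemma}

\begin{lemma}[local uniformity]\label{lem:unif}
For every $u$, we have $\E[r_ug_u^2\,\Theta_u(\bar\pi_u-\pi_u)]\le O(\sqrt\eps)\,Q_u$.
\end{lemma}

Together these give \eqref{eq:goal}. Before proving them, we record the properties of the local models.

\subsection{Weakly interacting models}

\begin{lemma}\label{lem:weak}
Consider a hardcore model on a graph $F$ in which every closed neighborhood has total fugacity at most $\eps\le\frac12$.
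\begin{enumerate}
\item[(i)] Every vertex is free with probability at least $1-\eps$, and $\log Z(F)\ge(1-\eps)\lambda(F)$.
\item[(ii)] $\Var\phi\le2\,\cE(\phi)$ for every function $\phi$.
\item[(iii)] For every form $\phi$, with $\bar\phi_u:=\E[\phi_u\mid u\text{ is free}]$,
\[
\frac1{Z(F)}\Big(\sum_u\lambda_u\big(\phi_u(\varnothing)-\bar\phi_u\big)\Big)^2\le4H(\phi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in (i) is a union bound. It remains true when all fugacities are multiplied by $t\le1$, and the derivative of $\log Z$ in $t$ is $\sum_u\lambda_u\Pr[u\text{ is free}]$. Integrating over $t\in[0,1]$ gives the second claim.

By AM--GM, every form $\phi$ satisfies $|B(\phi)|\le\sum_u\lambda(N(u))A_u(\phi)\le\frac12Q(\phi)$. Lemma~\ref{lem:bochner} gives (ii).

For (iii), let $\tilde\phi_u:=\phi_u-\bar\phi_u$. The left side is the contribution of $I=\varnothing$ to $\E(\dv\tilde\phi)^2$. By Lemma~\ref{lem:bochner} and the preceding bound on $B$, it is at most $\frac32A(\tilde\phi)+H(\phi)$. Conditioned on $u$ being free, the model is the hardcore model on $F-N[u]$. So (ii) gives $A_u(\tilde\phi)\le2\sum_wH_{uw}(\phi)$.
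\end{proof}

\subsection{Averaging over children (Proof of Lemma~\ref{lem:avg})}

We have $B=\sum_v2\,\E[r_vg_v\sum_{u\in C(v)}r_ug_u]$. Fix $v$ and condition on $\tau$ and on $v\notin I$. The conditional expectation of the term for $v$ is
\begin{equation}\label{eq:local-term}
2\lambda_ve^{-s_v}g_v(\tau)\sum_{u\in C(v)\cap F_v}\lambda_ug_u(\tau).
\end{equation}
Let $\bar g_u$ be the mean of $g_u$ in the local model, conditioned on $u$ being free. Write $g_u(\tau)=\bar g_u+(g_u(\tau)-\bar g_u)$ and treat the two parts separately.

By AM--GM and Lemma~\ref{lem:weak}(iii), the second part of \eqref{eq:local-term} has absolute value at most
\[
\sqrt\eps\,\lambda_ve^{-s_v}g_v(\tau)^2+\frac{4\lambda_v}{\sqrt\eps}H^{\mathrm{loc}},
\]
where $H^{\mathrm{loc}}$ is $H$ evaluated in the local model on the restriction of $g$ to $C(v)\cap F_v$. No neighbor of $v$ is free when $v\in I$. Removing the conditioning therefore gives
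\[
\sqrt\eps\,A_v+\frac{4\lambda_v}{\sqrt\eps}\sum_{u\in C(v)}\ \sum_{w\in N(v)\setminus N[u]}H_{uw}.
\]
After summing over $v$, the coefficient of $H_{uw}$ is $4\lambda(P(u)\cap N(w))/\sqrt\eps\le4\sqrt\eps$. So these parts contribute $O(\sqrt\eps)Q$ in total.

For the first part, use $2|g_v\bar g_u|\le g_v^2/\omega_v+\omega_v\bar g_u^2$. By Jensen's inequality and Lemma~\ref{lem:weak}(i), $\bar g_u^2$ is at most $(1-\eps)^{-1}$ times the local expectation of $\one_ug_u^2$. Removing the conditioning gives
\[
\E\Big[r_vg_v^2\frac{\chi_v}{\omega_v}\Big]+\frac1{1-\eps}\sum_{u\in C(v)}\E\big[r_ug_u^2\,\lambda_ve^{-s_v}\omega_v\big].
\]
The sum of these terms over $v$ is $\sum_u\E[r_ug_u^2\Lambda_u]$. \qed

\subsection{The choice of weights (Proof of Lemma~\ref{lem:weights})}

We use the identities $\rho^2=1-2\rho$ and $2\sqrt2\rho=1+\rho^2$, and the inequality
\begin{equation}\label{eq:key}
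y^{\rho^2}+e^{\rho^2(1-y)}\le2\qquad\text{for }0\le y\le e^{\sqrt2}.
\end{equation}
To prove \eqref{eq:key}, note that the derivative of the left side has the sign of $\rho(y-1)-2\log y$. This function is convex, vanishes at $y=1$, and is negative at $y=e^{\sqrt2}$. It is therefore positive on $(0,1)$ and negative on $(1,e^{\sqrt2}]$. So the maximum is at $y=1$, where equality holds.

Put $y:=2\pi_u/\rho$ and $\bar y:=2\bar\pi_u/\rho$. Both lie in $[0,e^{\sqrt2}]$, and $\Theta_u=e^{\rho^2(1-y)}$.

For the children, Lemma~\ref{lem:weak}(i) gives $s_u\ge(1-\eps)(\chi_u+\pi_u)$. Using $\chi e^{-a\chi}\le1/(ae)$ with $a=2\rho(1-\eps)$, we get
\[
\frac{\chi_u}{\omega_u}\le\theta^\rho\rho\,e^{1+\rho^2}\chi_u\,e^{-2\rho(1-\eps)(\chi_u+\pi_u)}\le\frac{\theta^\rho}{2}\,\Theta_u+O(\eps).
\]

For the parents, let $z_v:=e^{\sqrt2-s_v}$, so that $\bar y=\sum_{v\in P(u)}(\lambda_v/\ks)z_v$. By \eqref{eq:constants} and H\"older's inequality,
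\[
\sum_{v\in P(u)}\lambda_ve^{-s_v}\omega_v=\frac{\theta^{-\rho}}2\sum_{v\in P(u)}\frac{\lambda_v}{\ks}z_v^{\rho^2}\le\frac{\theta^{-\rho}}2\,\theta^{1-\rho^2}\,\bar y^{\rho^2}=\frac{\theta^\rho}2\,\bar y^{\rho^2}.
\]
Finally, \eqref{eq:key} and convexity of the exponential give
\[
\bar y^{\rho^2}\le2-e^{\rho^2(1-\bar y)}\le2-\Theta_u+\rho^2\Theta_u(\bar y-y).
\]
Adding the two bounds proves the lemma. \qed

\subsection{Local uniformity (Proof of Lemma~\ref{lem:unif})}

We show that for each $v\in P(u)$,
\begin{equation}\label{eq:one-parent}
\E\big[r_ug_u^2\,\Theta_u(e^{-s_v}-\one_v)\big]\le O(\sqrt\eps)A_u+O(1/\sqrt\eps)\sum_{w\in N(v)\setminus N[u]}H_{uw}.
\end{equation}
The lemma follows on multiplying by $\lambda_v$ and summing, because $\lambda(P(u))\le1$ and $\lambda(P(u)\cap N(w))\le\eps$.

Condition on $\tau=I\setminus N[v]$ and on $u$ being free. Then $v\notin I$, and $S:=I\cap N(v)$ follows the hardcore model on $F:=F_v\setminus N[u]$. Until the last sentence of the proof, expectations refer to this model. The vertex $v$ is free exactly when $S=\varnothing$, which has probability $p_\varnothing\ge e^{-s_v}$. Write $\phi(S):=g_u(\tau\cup S)$ and $\Theta(S):=\Theta_u(\tau\cup S)$.

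Each $w\in S$ lowers $\pi_u$ by at most $\lambda(P(u)\cap N[w])\le\eps$. The function $\pi\mapsto e^{\rho^2-2\rho\pi}$ is $1$-Lipschitz and less than $2$ on $[0,\infty)$. So $\Theta(S)\le\Theta(\varnothing)+\eps|S|$, and
\begin{equation}\label{eq:two-terms}
\E\big[\phi^2\Theta\,(e^{-s_v}-\one_{S=\varnothing})\big]\le\Theta(\varnothing)\,\E\big[(p_\varnothing-\one_{S=\varnothing})\phi^2\big]+\eps\,p_\varnothing\,\E\big[|S|\phi^2\big].
\end{equation}
The factor $p_\varnothing-\one_{S=\varnothing}$ has mean zero and absolute value at most $1$. Hence, by Lemma~\ref{lem:weak}(ii),
\[
\E\big[(p_\varnothing-\one_{S=\varnothing})\phi^2\big]\le\E\big|\phi^2-(\E\phi)^2\big|\le2\sqrt{\E\phi^2\cdot\Var\phi}\le\sqrt\eps\,\E\phi^2+\frac2{\sqrt\eps}\,\cE(\phi).
\]
For the last term of \eqref{eq:two-terms}, identity \eqref{eq:gnz} gives
\[
\E\big[|S|\phi^2\big]=\sum_w\E\big[r_w\phi(S+w)^2\big]\le2\lambda(F)\,\E\phi^2+2\,\cE(\phi).
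\]
By Lemma~\ref{lem:weak}(i), $p_\varnothing\lambda(F)\le\lambda(F)e^{-\lambda(F)/2}\le1$. Thus \eqref{eq:two-terms} is at most $O(\sqrt\eps)\E\phi^2+O(1/\sqrt\eps)\cE(\phi)$. Multiplying by $\lambda_u$ and removing the conditioning gives \eqref{eq:one-parent}. \qed

\section{Hardness from mean-field instability}\label{sec:hard}

In this section, we prove Proposition~\ref{prop:hard}. We show that instability forces two phases to coexist, realize the template by a random graph, and use the phases to encode MAX-CUT. Inequalities between vectors are coordinatewise.

\begin{definition}\label{def:template}
A \emph{template} consists of
\begin{itemize}
\item a finite oriented graph $T$, whose vertices are called \emph{types} and whose arcs are called \emph{rigid};
\item a weight $w_K>0$ for each connected component $K$ of $T$, where we set $w_\alpha:=w_K$ for $\alpha\in K$;
\item numbers $c_{\alpha\beta}\ge0$ for types $\alpha,\beta$, with $c_{\alpha\alpha}=0$.
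\end{itemize}
Let $J:=c+c^{\top}$. For $x,h\in\R^T$, define
\begin{align*}
\psi(x)&:=\sum_Kw_K\log\sum_{I\text{ independent in }K}\ \prod_{\alpha\in I}\big(\exp(e^{x_\alpha})-1\big),\\
\hat h(x)&:=x+J\nabla\psi(x),\\
\ell(h)&:=\max_\alpha\Big(\sum_{\beta\in P(\alpha)}e^{h_\beta}+\sum_\beta c_{\alpha\beta}w_\beta e^{h_\beta}\Big).
\end{align*}
The template is \emph{unstable, of load $\ell(\hat h(x))$}, if there is a point $x$ such that
\begin{enumerate}
\item[(U1)] the matrix $(\nabla^2\psi(x))^{-1}+J$ has a negative eigenvalue;
\item[(U2)] for some strictly positive vector $d$, we have $\hat h(x-sd)\le\hat h(x)$ for all $s\ge0$.
\end{enumerate}
\end{definition}

The inner sum in $\psi$ is the partition function of a gas on $K$. A type $\alpha$ may carry any number $j$ of particles, with weight $e^{jx_\alpha}/j!$, and adjacent types cannot both carry particles. So $\nabla\psi$ and $\nabla^2\psi$ are the mean and covariance of the particle numbers, multiplied by the weights. In particular $\nabla^2\psi$ is positive definite, it tends to zero as $\max_\alpha x_\alpha\to-\infty$, and
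\begin{equation}\label{eq:mean-bound}
0<\partial_\alpha\psi(x)\le w_\alpha e^{x_\alpha}.
\end{equation}

\subsection{Instability forces coexistence}

Let $\psi^*(R):=\sup_x(x\cdot R-\psi(x))$ be the Legendre transform. For $R\ge0$, define
\[
\Phi_h(R):=h\cdot R-\psi^*(R)-\tfrac12R^\top JR,\qquad\Psi(h):=\max_{R\ge0}\Phi_h(R).
\]
The maximum exists: $\Phi_h$ is upper semicontinuous, and $\psi^*$ is superlinear since $\psi(x)\le\sum_\alpha w_\alpha e^{x_\alpha}$.

Let $R$ be a maximizer. Comparing $R$ with $R+s(R'-R)$ as $s\downarrow0$, and using convexity of $\psi^*$, shows that $R$ also maximizes $R'\mapsto(h-JR)\cdot R'-\psi^*(R')$. Therefore
\begin{equation}\label{eq:stationary}
R=\nabla\psi(h-JR),\qquad\text{and so}\qquad 0<R_\alpha\le w_\alpha e^{h_\alpha}.
\end{equation}

\begin{lemma}\label{lem:coexist}
If a template is unstable of load less than $\kappa$, then there is $h$ with $\ell(h)<\kappa$ such that $\Phi_h$ has at least two maximizers.
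\end{lemma}

\begin{proof}
Suppose that $\Phi_h$ has a unique maximizer $R(h)$ for every $h$ in the open set $\cK:=\{h:\ell(h)<\kappa\}$. By \eqref{eq:stationary} and upper semicontinuity, $R(h)$ is continuous on $\cK$. Put $\hat x(h):=h-JR(h)$. Then $\hat h(\hat x(h))=h$, so $\hat x$ is continuous and injective. By Brouwer's invariance of domain, its image $U$ is open. Moreover,
\[
U=\{y\in\hat h^{-1}(\cK):\hat x(\hat h(y))=y\}
\]
is closed in $\hat h^{-1}(\cK)$.

Let $x$ and $d$ be as in (U1) and (U2). Since $\ell$ is monotone, the ray $\{x-sd:s\ge0\}$ lies in $\hat h^{-1}(\cK)$. As $s\to\infty$, all coordinates of $h=\hat h(x-sd)$ tend to $-\infty$. For large $s$, the map $R\mapsto\nabla\psi(h-JR)$ is therefore a contraction of the nonnegative orthant. Both $\nabla\psi(x-sd)$ and $R(h)$ are fixed points of it, so they coincide, and $x-sd\in U$.

The ray is connected, so $x\in U$. Thus $\nabla\psi(x)$ is an interior maximizer of $\Phi_{\hat h(x)}$. The Hessian there is $-(\nabla^2\psi(x))^{-1}-J$, which contradicts (U1).
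\end{proof}

\subsection{Realizing a template by a random graph}

Fix a template, a vector $h$, a type $o$, and $t\ge0$ such that
\begin{equation}\label{eq:room}
\ell(h)+3t\,w_oe^{h_o}<\kappa .
\end{equation}
Let $\Gamma$ be a graph of maximum degree at most $3$ on the nodes $1,\dots,n$. Given integers $k$ and $N$, let $\lambda:=\kappa/k$ and build a random graph $G$ as follows.
\begin{enumerate}
\item At each node of $\Gamma$, place $\lfloor Nw_K\rfloor$ copies of each component $K$. In each copy, replace the type $\alpha$ by $\lfloor e^{h_\alpha}/\lambda\rfloor$ nonadjacent vertices, and each rigid arc by a complete bipartite set of arcs.
\item Add random arcs independently. If $u,v$ are at the same node and have types $\alpha,\beta$, add $u\to v$ with probability $1-e^{-c_{\alpha\beta}/N}$. If $u,v$ have type $o$ and are at adjacent nodes $i<j$, add $u\to v$ with probability $1-e^{-t/N}$.
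\item Merge parallel edges, and delete every vertex of out-degree more than $k$. If $T$ has no arcs, also delete every vertex on a cycle of length less than $g$.
\end{enumerate}
The graph $G$ is $k$-orientable. Its free energy is described by
\[
\Phi^\Gamma_h(R^1,\dots,R^n):=\sum_i\Phi_h(R^i)-t\sum_{ij\in E(\Gamma)}R^i_oR^j_o .
\]
The argument for \eqref{eq:stationary} shows that a maximizer satisfies
\begin{equation}\label{eq:stationary-Gamma}
R^i=\nabla\psi(x^i),\qquad x^i=h-JR^i-t\sum_{j:\,ij\in E(\Gamma)}R^j_o\,\mathbf e_o,
\end{equation}
where $\mathbf e_o$ is the coordinate vector of $o$. By \eqref{eq:mean-bound}, all $R^i$ and $x^i$ lie in compact sets that do not depend on $\Gamma$.

\begin{lemma}\label{lem:free}
For every $\delta>0$ there is $k_0$ such that, for all $k\ge k_0$ and every $g$, there is $N$ with the following property. Let $\Gamma$ be as above, and let $b\in[-1,1]$. Give the vertices of type $o$ fugacity $\lambda e^b$, and all other vertices fugacity $\lambda$. Then
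\[
\E\,\big|\log Z(G)-N\max\Phi^\Gamma_{h+b\mathbf e_o}\big|\le\delta nN .
\]
\end{lemma}

\begin{proof}
Let $Z_0$ be the partition function before step 3, and let $h':=h+b\mathbf e_o$. Implicit constants are independent of $\Gamma,b,k,N$, except as indicated by subscripts. We compare $\log Z(G)$ with $\log Z_0$, then with $\log\E Z_0$, and then with $N\max\Phi^\Gamma_{h'}$.

\emph{Deletions.} There are $O(nNk)$ vertices. By \eqref{eq:room}, each out-degree has mean at most $(1-\Omega(1))k$ and variance at most $k$. By Chebyshev's inequality, it exceeds $k$ with probability $O(1/k)$. If $T$ has no arcs, then expected degrees are $O(k)$ and edge probabilities are $O(1/N)$, so the expected number of cycles shorter than $g$ is $O_{k,g}(n)$. Deleting a vertex changes $\log Z$ by $O(\lambda)$. Hence
\[
\E|\log Z(G)-\log Z_0|=O(nN/k)+O_{k,g}(n).
\]

\emph{Interpolation.} A potential arc $uv$ of probability $p$ contributes a factor $1-\sigma_u\sigma_v$ if present, and $1$ if absent. Replace these random factors, one at a time, by their means $1-p\,\sigma_u\sigma_v$. This transforms $Z_0$ into $\E Z_0$.

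Let $y$ be the probability that $u$ and $v$ are both occupied when the current factor is omitted. All factors are nonincreasing in the occupied set, so $y\le\lambda_u\lambda_v=O(k^{-2})$. Conditionally on the other factors, the replacement raises the expected log-partition function by $\log(1-py)-p\log(1-y)\le py^2$. The probabilities $p$ sum to $O(nNk^2)$. So $X:=\log Z_0-\log\E Z_0$ satisfies $\E X\ge-O(nN/k^2)$. Also $\E\max(X,0)\le\E e^X=1$. Therefore
\[
\E|X|\le2+O(nN/k^2).
\]

\emph{The first moment.} For $Y\in\mathbb N^T$, let $W(Y)$ be the total weight of the subsets of the vertices at one node that contain no rigid edge and have $Y_\alpha$ vertices of type $\alpha$. Then
\[
\E Z_0=\sum_{Y^1,\dots,Y^n}\ \prod_iW(Y^i)\cdot\exp\Big(-\frac1{2N}\sum_i(Y^i)^\top JY^i-\frac tN\sum_{ij\in E(\Gamma)}Y^i_oY^j_o\Big).
\]
Since $(1+z)^m\le e^{mz}$, every $x$ satisfies $\sum_YW(Y)e^{(x-h')\cdot Y}\le e^{N\psi(x)}$. Optimizing over $x$ gives $\log W(Y)\le h'\cdot Y-N\psi^*(Y/N)$. There are $(Nk)^{O(1)}$ possible vectors $Y$, so
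\[
\log\E Z_0\le N\max\Phi^\Gamma_{h'}+O(n\log(Nk)).
\]

For the lower bound, let $(R^i)$ maximize $\Phi^\Gamma_{h'}$, with $x^i$ as in \eqref{eq:stationary-Gamma}. Under the tilted weights $W(Y)e^{(x^i-h')\cdot Y}$, the copies at node $i$ are independent. As $k\to\infty$, the partition function of one copy and the first two moments of its particle numbers converge to those of the gas defining $\psi$. The convergence is uniform for $x^i$ in a compact set.

Fix $\delta'>0$, and take $k$ and then $N$ large. The total tilted weight is then at least $e^{N(\psi(x^i)-\delta')}$. By Chebyshev's inequality, at least half of it lies on vectors with $\|Y/N-R^i\|\le\delta'$. As $\psi^*(R^i)=x^i\cdot R^i-\psi(x^i)$, these vectors have total $W$-weight at least $\exp\big(N(h'\cdot R^i-\psi^*(R^i)-O(\delta'))\big)$. Restricting the sum for $\E Z_0$ to them gives
\[
\log\E Z_0\ge N\max\Phi^\Gamma_{h'}-O(\delta' nN).
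\]
Choosing $\delta'$, then $k$, and then $N$ proves the lemma.
\end{proof}

Changing the nonzero arc probabilities by at most $N^{-2}$ affects the estimates above by $O_k(n)$. So we may take them to be dyadic rationals, and $G$ can be generated from $\Gamma$ in randomized polynomial time.

\subsection{Proof of Proposition~\ref{prop:hard}}

Take $h$ from Lemma~\ref{lem:coexist}, and a type $o$ on which two maximizers of $\Phi_h$ differ. The set of maximizers is compact. Let $\bar R-a$ and $\bar R+a$ be the least and greatest values of $R_o$ on it, so that $a>0$.

\paragraph{Spectral independence fails.}
Evaluating at the two extreme maximizers gives, for $b>0$,
\begin{equation}\label{eq:kink}
\Psi(h+b\mathbf e_o)+\Psi(h-b\mathbf e_o)-2\Psi(h)\ge2ab .
\end{equation}
Suppose that $\kc>\kappa$, so that $\eta(\kappa')<\infty$ for some $\kappa'>\kappa$. Apply Lemma~\ref{lem:free} with $t=0$ and $\Gamma$ a single node. For $|b|\le\min\{1,\log(\kappa'/\kappa)\}$, the model on $G$ belongs to $\cC(\kappa')$. Let $Y_o$ be its number of occupied vertices of type $o$. By \eqref{eq:SI},
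\[
\frac{d^2}{db^2}\log Z(G)=\Var Y_o\le\eta(\kappa')\,\E Y_o\le\eta(\kappa')\,Nw_oe^{h_o+1}.
\]
Taking second differences and letting $\delta\to0$ in Lemma~\ref{lem:free} shows that the left side of \eqref{eq:kink} is $O(b^2)$. This is a contradiction for small $b$. Hence $\kc\le\kappa$.

\paragraph{The reduction from MAX-CUT.}
There is $\xi_0>0$ such that it is NP-hard to approximate the maximum cut size $\mathrm{MC}(\Gamma)$ of an $n$-vertex cubic graph within additive error $\xi_0n$ \cite{BK99,AK00}.

Let $t>0$ be small, and put $h_t:=h+3t\bar R\,\mathbf e_o$. Then \eqref{eq:room} holds for $h_t$. Since $\Gamma$ is cubic,
\[
\Phi^\Gamma_{h_t}(R^1,\dots,R^n)=\sum_i\Phi_h(R^i)-t\sum_{ij\in E(\Gamma)}(R^i_o-\bar R)(R^j_o-\bar R)+t\bar R^2|E(\Gamma)| .
\]
We claim that, uniformly in $\Gamma$ as $t\to0$,
\begin{equation}\label{eq:cut}
\max\Phi^\Gamma_{h_t}=n\Psi(h)+t(\bar R^2-a^2)|E(\Gamma)|+2ta^2\,\mathrm{MC}(\Gamma)+o(t)\,n .
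\end{equation}
The lower bound follows by placing the two extreme maximizers on the two sides of a maximum cut.

For the upper bound, recall that a maximizer has all $R^i$ in a fixed compact set. Let $\operatorname{dist}(R)$ be the distance from $R_o$ to the interval $[\bar R-a,\bar R+a]$. Moving each $R^i_o$ to the nearest point of this interval changes the bilinear term by at most $Mt\sum_i\operatorname{dist}(R^i)$, for a constant $M$. For each $\zeta>0$, upper semicontinuity gives $\sup\{\Phi_h(R):\operatorname{dist}(R)\ge\zeta\}<\Psi(h)$ on the compact set. Consequently,
\[
\Phi_h(R^i)+Mt\operatorname{dist}(R^i)\le\Psi(h)+o(t).
\]
The bilinear term is affine in each variable, so on a product of intervals it is maximized at endpoints, that is, at a cut. This proves \eqref{eq:cut}.

Fix $t$ so that the error in \eqref{eq:cut} is at most $ta^2\xi_0n/10$. Apply Lemma~\ref{lem:free} to $h_t$, with $b=0$ and $\delta=ta^2\xi_0/1000$. By Markov's inequality, with probability at least $0.99$ an estimate of $\log Z(G)$ within $ta^2\xi_0nN/10$ determines $\mathrm{MC}(\Gamma)$ within $\xi_0n$. All parameters are constants, and $G$ has $O(n)$ vertices. So an approximation within a sufficiently small exponential factor gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. This proves that $\kappa/k$ is hard.

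\paragraph{Larger fugacities.}
Let $\lambda>\kappa/k$. Attach to a vertex $v$ a new neighbor that has $j$ pendant leaves of its own. Up to a known factor in $Z$, this multiplies the fugacity of $v$ by $(1+\lambda(1+\lambda)^{-j})^{-1}$, which is arbitrarily close to $1$ for large $j$. By attaching a suitable constant number of these trees to every vertex, we make its effective fugacity as close to $\kappa/k$ as we wish. A relative error of $e^{\pm\zeta}$ changes $\log Z(G)$ by at most $\zeta|V(G)|$. The new vertices can be given out-degree $1$ and lie on no cycle. So the same reduction shows that $\lambda$ is hard. \qed

\section{Unstable templates}\label{sec:templates}

In this section, we prove Proposition~\ref{prop:templates}. Parts (a) and (b) use one family of layered templates. Part (c) starts from any model that violates spectral independence strongly enough.

\subsection{A layered family}

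Put $q:=\rho/2$, so that $\log(\ks/q)=\sqrt2$ and $\sqrt2-q=1/(2\rho)$.

\paragraph{One rigid arc.}
Consider a single rigid arc from a type $\tM$ to a type $\tP$, with $e^{x_\tP}=a$ and $e^{x_\tM}=b$. Its partition function is $\Xi=e^a+e^b-1$. For a small parameter $u>0$, choose
\[
a=\frac q{1-u},\qquad e^b=1+\frac{ue^a}{1-u}.
\]
Then $a,b<1$, $e^a/\Xi=1-u$, and $\nu:=e^b/\Xi=u+(1-u)e^{-a}$. The mean particle numbers of $\tP$ and $\tM$ are $q$ and $m:=b\nu$. Their covariance matrix is
\[
\Sigma=\begin{pmatrix}qS_\tP&-qm\\-qm&mS_\tM\end{pmatrix},\qquad S_\tP:=1+au,\quad S_\tM:=1+b(1-\nu).
\]

\paragraph{The template.}
Let $\kappa$ be close to or larger than $\ks$, let $\eps\ge0$ be small, and let $L$ be a large integer. Define the positive numbers
\[
\chi_\tO:=\log(\kappa/q)-q,\qquad\chi_\tP:=\chi_\tO+\log(1-u),\qquad\chi_\tM:=\log(\kappa/q)+\log\nu .
\]
Let $D$ be the positive root of
\begin{equation}\label{eq:D}
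qD=(1-\eps q)\chi_\tO+\eps q\,\chi_\tP+\eps m\,\chi_\tM/D .
\end{equation}
For each $0\le i\le L$, the template has an isolated type $\tO_i$ of weight $(1-\eps q)D^i/q$, and a rigid arc $\tM_{i+1}\to\tP_i$ of weight $\eps D^i$. If $\eps=0$, the types $\tP_i$ and $\tM_{i+1}$ are omitted. \emph{Layer $i$} consists of the types with subscript $i$. For $0\le i<L$, for $\alpha\in\{\tO_{i+1},\tP_{i+1}\}$ and $\beta$ in layer $i$, put $c_{\alpha\beta}:=\chi_\beta/D^{i+1}$. All other $c_{\alpha\beta}$ are zero.

Define $x$ by $e^{x_\beta}=q,a,b$ on the types $\tO_i,\tP_i,\tM_i$ respectively. Then $R:=\nabla\psi(x)$ is given by
\[
R_{\tO_i}=(1-\eps q)D^i,\qquad R_{\tP_i}=\eps qD^i,\qquad R_{\tM_{i+1}}=\eps mD^i .
\]

\paragraph{The load.}
Since $R_{\tO_i}+R_{\tP_i}=D^i$, we have $\sum_\alpha c_{\alpha\beta}R_\alpha\le\chi_\beta$ for every $\beta$. By \eqref{eq:D},
\begin{equation}\label{eq:parent-field}
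\sum_\beta c_{\alpha\beta}R_\beta\le q,\qquad\text{with equality for }\alpha\in\{\tO_i,\tP_i\},\ 2\le i\le L .
\end{equation}
On the types $\tO_i$, $\tP_i$, $\tM_i$, the quantity $e^{\hat h(x)_\beta}$ is therefore at most
\[
qe^{q+\chi_\tO}=\kappa,\qquad ae^{q+\chi_\tP}=\kappa,\qquad be^{\chi_\tM}=\kappa m/q,
\]
respectively. In each case $w_\beta e^{\hat h(x)_\beta}\le\kappa R_\beta/q$. By \eqref{eq:parent-field}, the types $\tO_i$ and $\tP_i$ contribute at most $\kappa$ to $\ell$. So does $\tM_{i+1}$, whose only parent is $\tP_i$. Hence $\ell(\hat h(x))\le\kappa$.

\paragraph{Condition (U2).}
For a rigid arc with $a,b<1$, both mean particle numbers are less than $1$. So both row sums of its covariance matrix are positive. This remains true along the ray $x-s\mathbf 1$. Hence $\nabla\psi(x-s\mathbf1)$ decreases in $s$, and (U2) holds with $d=\mathbf 1$.

\paragraph{Condition (U1).}
Test the matrix on the vector with $y_\beta:=(-1)^iD^{-i/2}R_\beta$ for $\beta$ in layer $i$. Each $\tO_i$ contributes $1-\eps q$ to $y^\top(\nabla^2\psi)^{-1}y$. Each rigid arc contributes $\eps W$, where
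\[
W:=\big(q,\,-m/\sqrt D\big)\,\Sigma^{-1}\,\big(q,\,-m/\sqrt D\big)^{\top}.
\]
By \eqref{eq:parent-field}, the layers $i$ and $i+1$ contribute $-2q\sqrt D$ to $y^\top Jy$ for $1\le i<L$. Thus
\[
y^\top\big((\nabla^2\psi(x))^{-1}+J\big)y=L\cdot F(\kappa,\eps)+O(1),\qquad F(\kappa,\eps):=1-\eps q+\eps W-2q\sqrt D .
\]
So the template is unstable for large $L$ whenever $F(\kappa,\eps)<0$.

\subsection{Proof of parts (a) and (b)}

For $\eps=0$ we have $qD=\log(\kappa/q)-q$. At $\kappa=\ks$ this gives $D=\rho^{-2}$ and $F=0$. Since $D$ increases with $\kappa$, we get $F(\kappa,0)<0$ for every $\kappa>\ks$. This proves (a).

For (b), we show that $\partial_\eps F(\ks,0)<0$ for small $u$. Differentiating \eqref{eq:D} at this point gives $q\,\partial_\eps D=q\log(1-u)+\rho^2m\chi_\tM$. Hence
\begin{equation}\label{eq:derivative}
\partial_\eps F(\ks,0)=(W-q)-\rho q\log(1-u)-\rho^3m\chi_\tM .
\end{equation}
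Inverting $\Sigma$ and using $D^{-1/2}=\rho=2q$, we find
\[
W-q=\frac{(S_\tP-1)(\rho^2m-qS_\tM)+q^2m}{S_\tP S_\tM-qm}.
\]
From $b=-\log(1-u/\nu)$ and the formula for $\nu$, we obtain, as $u\to0$,
\begin{align*}
m&=u+\tfrac12e^qu^2+O(u^3), & S_\tP&=1+qu+qu^2+O(u^3),\\
\chi_\tM&=\tfrac1{2\rho}+(e^q-1-q)u+O(u^2), & S_\tM&=1+(e^q-1)u+O(u^2).
\end{align*}
Up to $O(u^3)$, the three terms of \eqref{eq:derivative} are therefore
\[
\rho^2\Big(q-\frac{e^q}8\Big)u^2,\qquad\rho^2\Big(\frac u2+\frac{u^2}4\Big),\qquad-\rho^2\Big(\frac u2+\frac{e^q}4u^2+\rho(e^q-1-q)u^2\Big).
\]
The linear terms cancel, and
\[
\partial_\eps F(\ks,0)=\rho^2u^2\Big[\Big(q+\frac14-\frac38e^q\Big)-\rho(e^q-1-q)\Big]+O(u^3).
\]
We have $0.207<q<0.208$ and $e^q>1+q+q^2/2>1.228$. So $q+\frac14<0.458<\frac38e^q$, and the bracket is negative.

Fix a small $u$, and then a small $\eps>0$, so that $F(\ks,\eps)<0$. By continuity, $F(\kappa,\eps)<0$ for some $\kappa<\ks$. This proves (b). \qed

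\subsection{Proof of part (c)}

Let $\kc<\kappa'<\kappa$, and choose $\delta>0$ with $e^\delta\kappa'+e\delta<\kappa$. Since $\eta(\kappa')=\infty$, some model in $\cC(\kappa')$ violates \eqref{eq:SI} with $\eta=1/\delta$. Take its oriented graph as the rigid part of a template, with all weights equal to $1$, and put $e^{x_v}:=\log(1+\lambda_v)$. Let $\psi_0$ be the function $\psi$ of this rigid part, and write $R:=\nabla\psi_0(x)$ and $\Sigma:=\nabla^2\psi_0(x)$.

In the corresponding gas, the set of types carrying particles follows the given hardcore model. Conditioned on this set, the number of particles at $v$ has mean $j_v\sigma_v$ for a constant $j_v\ge1$, and $R_v=j_vp_v$. For a suitable vector $\xi$, we thus have
\[
\xi^\top\Sigma\,\xi\ge\Var\Big(\sum_v\xi_vj_v\sigma_v\Big)>\frac1\delta\sum_vp_vj_v^2\xi_v^2\ge\frac1\delta\sum_vR_v\xi_v^2 .
\]
So $\Sigma\not\preceq\delta^{-1}\diag(R)$. Since inversion reverses the order on positive definite matrices, there is a vector $y$ with
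\begin{equation}\label{eq:violation}
y^\top\Sigma^{-1}y<\delta\sum_v\frac{y_v^2}{R_v}.
\end{equation}

For each $v$, add an isolated type $v'$ with weight $\delta R_v$, and put $x_{v'}:=0$ and $c_{vv'}:=1/R_v$. All other entries of $c$ are zero. This normalization makes the link equally strong for every $v$, however rarely $v$ is occupied. We have $\hat h(x)_v=x_v+\delta$ and $\hat h(x)_{v'}=1$. So the load is at most $e^\delta\kappa'+e\delta<\kappa$.

To verify (U1), extend $y$ by $y_{v'}:=-\delta y_v$. The quadratic form equals
\[
y^\top\Sigma^{-1}y+\sum_v\frac{\delta^2y_v^2}{\delta R_v}-2\sum_v\frac{\delta y_v^2}{R_v},
\]
which is negative by \eqref{eq:violation}.

To verify (U2), take $d_v=1$ and $d_{v'}=M$ for a large constant $M$. Then
\[
\hat h(x-sd)_v=x_v-s+\delta e^{-Ms},\qquad\hat h(x-sd)_{v'}=-Ms+\frac{\partial_v\psi_0(x-s\mathbf1)}{R_v}.
\]
The first expression decreases in $s$. The last fraction is smooth and bounded on $s\ge0$, and equals $1$ at $s=0$. It is therefore at most $1+Ms$ for all $s\ge0$ once $M$ is large enough. This proves (c). \qed

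\end{document}
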